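# Linear structures that admit no spillover modification of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganai and Adhikari showed that selected eigenvalues of a matrix in the Jordan or Lie algebra of a scalar product can be changed within the algebra, keeping all Jordan chains and the other eigenvalues. We ask which linear structures allow this. Call a space of complex matrices primitive if it is irreducible and is not a space of Kronecker sums. It lies in a smallest graded structure, that is, an eigenspace of a finite order automorphism of a simple Lie algebra, possibly enlarged by the identity. For a generic matrix of a primitive structure we prove a dichotomy. Either all structured perturbations that keep the Jordan chains act affinely on the spectrum, or they form a space of dimension exactly $\ell-c$. Here $\ell$ is the rank of the graded structure and $c$ is the codimension in it. In the second case a corresponding exact count holds with any set of eigenvalues held fixed. We also characterize all spaces of Hermitian matrices, primitive or not, in which a generic matrix can be given any spectrum occurring in the space without changing its eigenvectors.

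**Keywords.** Structured eigenvalue problem, no spillover, Jordan chain, graded Lie algebra, Lie triple system

## 1 Introduction

A perturbation designed to move a few eigenvalues of a matrix usually moves the others too. The classical remedy is due to Brauer [2] for one eigenvalue, and to Rado [13] for several.

**Theorem 1.1 (Brauer, Rado).** *Let $A$ have eigenvalues $\lambda_1,\dots,\lambda_n$, and let $AX=X\Lambda$ with $\operatorname{rank}X=p$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. For every $p\times n$ matrix $C$, the eigenvalues of $A+XC$ are those of $\Lambda+CX$ together with $\lambda_{p+1},\dots,\lambda_n$.*

Ganai and Adhikari [6] gave a structured version for the spaces
$$\mathbb J=\{A:A^\star H=HA\},\qquad \mathbb L=\{A:A^\star H=-HA\},$$
where $\star\in\{T,*\}$ and $H=\pm H^\star$ is unitary. Their perturbation lies in the same space and moves chosen eigenvalues to values that respect the eigenvalue pairing. It keeps all Jordan chains and all other eigenvalues, and is called a *no spillover* perturbation.

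Other work also begins with a particular structure, such as structured pencils [4], symplectic matrices [11] or symmetric nonnegative matrices [17]. Related spectral decompositions in symmetric spaces, and axioms for them, appear in [9, 7]. The only converse we know is elementary: a space of symmetric matrices containing the spectral projectors of its members is closed under squaring, and so is a quadratic subspace in the sense of [15]. This does not cover $\mathbb L$. Nor does it cover structures, such as zero patterns, in which only some modifications might be possible.

In this paper a *structure* is any linear subspace $\mathbb S\subset\mathbb C^{n\times n}$. Let $A$ have distinct eigenvalues $\lambda_1,\dots,\lambda_r$, spectral projectors $P_1,\dots,P_r$ and semisimple part $A_s=\sum\lambda_iP_i$. The only perturbation that keeps every Jordan chain and replaces each $\lambda_i$ by $\lambda_i+\delta_i$ is $\Delta=\sum\delta_iP_i$. For $J\subset\{1,\dots,r\}$ put
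$$\mathcal E(A)=\operatorname{span}\{P_1,\dots,P_r\},\qquad \mathcal N_J(A,\mathbb S)=\mathbb S\cap\operatorname{span}\{P_i:i\notin J\}.$$
Thus $\mathcal N_J$ consists of the structured perturbations that keep all Jordan chains and have no spillover on the eigenvalues indexed by $J$. We write $\mathcal N=\mathcal N_\emptyset$. We call $\Delta$ *affine* if $\Delta\in\operatorname{span}\{I,A_s\}$. Such a perturbation only shifts and scales the whole spectrum.

**Problem 1 (P1).** *Given $\mathbb S$, a generic $A\in\mathbb S$ and $J$, determine $\dim\mathcal N_J(A,\mathbb S)$.*

**Problem 2 (P2).** *Call $\mathbb S$ fully assignable if, for every generic $A\in\mathbb S$ and every $B\in\mathbb S$, some matrix in $A+\mathcal N(A,\mathbb S)$ has the characteristic polynomial of $B$. Determine the fully assignable structures.*

We call $\mathbb S$ *primitive* if it acts irreducibly on $\mathbb C^n$ and the traceless parts of its matrices generate a simple Lie algebra. For $n\ge2$ an irreducible Lie algebra of traceless matrices is semisimple. Hence an irreducible structure is primitive unless, after a similarity, it consists of Kronecker sums $B\otimes I+I\otimes C$ of smaller matrices.

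The contributions of this paper are as follows. First we consider **(P1)**. A primitive $\mathbb S$ lies in a smallest graded structure $\widehat{\mathbb S}$, with some codimension $c$. Theorem 3.2 shows that if a generic $A\in\mathbb S$ has even one non-affine perturbation in $\mathcal N(A,\mathbb S)$, then
$$\dim\mathcal N_J(A,\mathbb S)=\max\{0,\ \dim\mathcal N_J(A,\widehat{\mathbb S})-c\}\qquad\text{for every }J.$$
So each additional linear constraint costs exactly one degree of freedom. No diagonalizability is assumed. A non-affine perturbation of rank $p$ forces $c<p$. If also $n\ge2(p+4)^2$, it forces $\widehat{\mathbb S}$ into one of three explicit families. For structures that are not primitive, the theorem gives necessary conditions.

Next we consider **(P2)**. We solve it for primitive structures with non-affine perturbations, and for all structures closed under conjugate transposition.

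Graded structures were studied by Vinberg [18], and their assignability follows readily from his work. The new part is the converse, which resembles the rank rigidity theorems of Riemannian geometry [1, 3, 16].

**Notation.** $\operatorname{ad}A$ is the map $X\mapsto[A,X]=AX-XA$. For subspaces, $[U,V]$ is the span of the commutators. We put $L_1(V)=V$ and $L_{k+1}(V)=[V,L_k(V)]$, so that $[L_i(V),L_j(V)]\subset L_{i+j}(V)$. The traceless parts of the matrices in $\mathbb S$ form the space $\mathbb S^\circ$.

## 2 Preserving Jordan chains in graded structures

In this section we define generic matrices and graded structures, and construct $\widehat{\mathbb S}$.

### 2.1 Generic matrices

The matrices of $\mathbb S$ with the largest number $r$ of distinct eigenvalues form a Zariski open set $U$. Near $A\in U$ the eigenvalues $\lambda_i(B)$ and projectors $P_i(B)$ are holomorphic in $B\in\mathbb S$. The derivatives of the $\lambda_i$ in the direction $X$ are the coefficients of
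$$E_AX=\sum_i\frac{\operatorname{tr}(P_iX)}{\operatorname{tr}P_i}\,P_i .$$
The map $E_A$ is a projection onto $\mathcal E(A)$, and it annihilates every commutator $[\xi,A]$.

Call $A\in U$ *generic* if each function $B\mapsto\dim\mathcal N_J(B,\mathbb S)$ is constant near $A$. These functions are nullities of holomorphic matrices. Therefore the generic matrices form a connected open set, whose complement has measure zero in $\mathbb S$ and in every real form of $\mathbb S$. Let $\nu(\mathbb S)$ be the value of $\dim\mathcal N(A,\mathbb S)$ on this set. By constancy of rank, if $A$ is generic and $\Delta\in\mathcal N_J(A,\mathbb S)$, there is a holomorphic map $F$ near $A$ with
$$F(A)=\Delta,\qquad F(B)\in\mathcal N_J(B,\mathbb S).\tag{1}$$

**Lemma 2.1.** *$\mathbb S$ is fully assignable if and only if $E_A\mathbb S\subset\mathbb S$ for all generic $A$. It suffices that this hold for almost all $A$ in a real form of $\mathbb S$.*

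**Proof:** Let $\chi$ be the characteristic polynomial map, and let $d(\mathbb S)$ be the dimension of the irreducible variety $\overline{\chi(\mathbb S)}$. Then $\dim E_A\mathbb S\le d(\mathbb S)$ on $U$, with equality almost everywhere in $\mathbb S$ and in each real form. Also $\mathcal N(A,\mathbb S)\subset E_A\mathbb S$. So both conditions in the statement are equivalent to $\nu(\mathbb S)=d(\mathbb S)$.

For generic $A$, the map $\chi$ is finite on $A+\mathcal N(A,\mathbb S)$. Its image is thus a closed subvariety of $\overline{\chi(\mathbb S)}$ of dimension $\nu(\mathbb S)$. It contains $\chi(\mathbb S)$ exactly when $\nu(\mathbb S)=d(\mathbb S)$. □

**Remark 2.2.** A real subspace of $\mathbb R^{n\times n}$, or of $\mathbb J$ or $\mathbb L$ with $\star=*$, is the fixed set in its complex span of the map $X\mapsto\overline X$ or $X\mapsto\pm H^{-1}X^*H$. This map permutes the projectors of a fixed matrix $A$ up to sign. If $J$ is closed under the resulting pairing, the real dimension of $\mathcal N_J$ for the real structure equals the complex dimension for its span. The counts below therefore apply to these real structures.

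### 2.2 Graded structures

Let $\mathfrak g\subset\mathbb C^{n\times n}$ be a simple Lie algebra acting irreducibly. Suppose $\mathfrak g=\bigoplus_{j\in\mathbb Z/m}\mathfrak g_j$ with $[\mathfrak g_i,\mathfrak g_j]\subset\mathfrak g_{i+j}$. Equivalently, the $\mathfrak g_j$ are the eigenspaces of an automorphism $\theta$ with $\theta^m=1$. We call $\mathbb G=\mathfrak g_1$ and $\mathbb G=\mathbb CI+\mathfrak g_1$ *graded structures*. Apart from a few small orders, the spaces $\mathbb L$ and $\mathbb J$ of a bilinear form are graded, with $m=1$ and $m=2$ respectively.

Let $G_0$ be the connected matrix group with Lie algebra $\mathfrak g_0$. It acts on $\mathbb G$ by similarity. A *Cartan subspace* of $\mathbb G$ is a maximal subspace of commuting diagonalizable matrices. We recall the following result.

**Theorem 2.3 (Vinberg [18]).** *All Cartan subspaces of $\mathbb G$ are conjugate under $G_0$.*

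Their common dimension is the *rank* of $\mathbb G$.

**Proposition 2.4.** *If $A\in\mathbb G$, then $A_s\in\mathbb G$. If $A$ has the largest number of distinct eigenvalues in $\mathbb G$, then $\mathcal N(A,\mathbb G)$ is a Cartan subspace. Moreover, $\mathbb G$ is fully assignable.*

**Proof:** The algebra $\mathfrak g$ contains the semisimple and nilpotent parts of its elements, and $\theta$ respects them. Hence $A_s\in\mathbb G$. Let $\mathfrak c\ni A_s$ be a Cartan subspace. The elements of $\mathcal N(A,\mathbb G)$ are polynomials in $A_s$, so they lie in $\mathfrak c$ by maximality.

By Theorem 2.3, the spectra occurring in $\mathbb G$ are those occurring in $\mathfrak c$. If $A$ has the largest number of distinct eigenvalues, then $A_s$ separates the joint eigenspaces of $\mathfrak c$, and so $\mathfrak c\subset\mathcal E(A)$. For $C\in\mathfrak c$, the perturbation $C-A_s$ gives $A$ the spectrum of $C$. □

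The next lemma is a general position principle.

**Lemma 2.5.** *Let $Z\in\mathbb G$ be diagonalizable and not scalar, and let $\mathfrak q=[Z,\mathfrak g]$.*

*(a) $\mathfrak g=\mathfrak q+[\mathfrak q,\mathfrak q]$.*

*(b) Let $\mathbb S$ and $\mathfrak b$ be subspaces of $\mathbb G$, with $\mathfrak b$ commutative. Suppose $g\mapsto Z(g)\in\mathfrak b$ is holomorphic near $I\in G_0$, with $Z(I)=Z$ and $gZ(g)g^{-1}\in\mathbb S$. Then $\mathfrak g_1\subset\mathbb S+\mathfrak b$.*

**Proof:** Let $D=\operatorname{ad}Z$ on $\mathfrak g$. Then $\mathfrak g=\ker D\oplus\mathfrak q$ and $[\ker D,\mathfrak q]\subset\mathfrak q$. Hence $\mathfrak q+[\mathfrak q,\mathfrak q]$ is an ideal. It is nonzero by Schur's lemma, which proves (a).

The space $\mathfrak q$ is the sum of the spaces $\mathfrak q_j=[Z,\mathfrak g_{j-1}]$, and $D\mathfrak q_j=\mathfrak q_{j+1}$. Modulo $\mathfrak q$ we have $[Dx,y]\equiv-[x,Dy]$. Thus (a) gives
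$$\mathfrak g_1=\mathfrak q_1+\sum_j[\mathfrak q_j,\mathfrak q_{1-j}]=\mathfrak q_1+[\mathfrak q_0,D\mathfrak q_0].$$
The same congruence shows that $[\xi,D\eta]$ is symmetric in $\xi,\eta\in\mathfrak q_0$ modulo $\mathfrak q_1$. By polarization, $\mathfrak g_1$ is spanned by $\mathfrak q_1$ and the matrices $[\xi,[\xi,Z]]$ with $\xi\in\mathfrak q_0$.

For $\xi\in\mathfrak g_0$ write $Z(e^{t\xi})=Z+tZ_1+t^2Z_2+\cdots$ with $Z_i\in\mathfrak b$. The coefficients of $t$ and $t^2$ in $e^{t\xi}Z(e^{t\xi})e^{-t\xi}$ give
$$[\xi,Z]+Z_1\in\mathbb S,\qquad \tfrac12[\xi,[\xi,Z]]+[\xi,Z_1]+Z_2\in\mathbb S.$$
The first relation shows that $\mathfrak q_1\subset\mathbb S+\mathfrak b$. If $\xi\in\mathfrak q_0$, then $[\xi,Z_1]\in\mathfrak q_1$, because $Z_1$ commutes with $Z$. The second relation then gives $[\xi,[\xi,Z]]\in\mathbb S+\mathfrak b$. □

Now we construct the grading attached to a primitive structure. The statement is a Lie algebra form of the periodicity of irreducible spaces of matrices, known from [5]. The proof uses Razmyslov's device of absorbing traces into Capelli polynomials [14].

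**Lemma 2.6.** *Let $\mathbb S$ be primitive, let $\mathfrak g$ be generated by $\mathbb S^\circ$, and put $L_k=L_k(\mathbb S^\circ)$. Let $\kappa$ be the Killing form, and let $m$ be the greatest common divisor of*
$$\Gamma=\{i+j:\kappa(L_i,L_j)\ne0\}.$$
*Then $\mathfrak g$ has a $\mathbb Z/m$-grading with $L_k\subset\mathfrak g_k$ for all $k$, and with equality for all large $k$. The space $\widehat{\mathbb S}=\mathbb S+\mathfrak g_1$ is the smallest graded structure containing $\mathbb S$.*

**Proof:** Put $\mathfrak g_j=\sum_{k\equiv j}L_k$, with congruences modulo $m$. These spaces span $\mathfrak g$, and $\kappa(\mathfrak g_i,\mathfrak g_j)=0$ unless $i+j\equiv0$. Since $\kappa$ is nondegenerate, the sum is direct and defines a grading.

Let $N=\dim\mathfrak g$. Let $R_k\subset\operatorname{End}\mathfrak g$ be spanned by the products of $k$ operators from $\operatorname{ad}\mathbb S^\circ$. Then $\operatorname{ad}L_k\subset R_k$, and $\sum_{k\ge0}R_k=\operatorname{End}\mathfrak g$ by Burnside's theorem. Consider
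$$f(x;y)=\sum_{\tau\in S_{N^2}}\operatorname{sgn}(\tau)\,y_0x_{\tau(1)}y_1\cdots x_{\tau(N^2)}y_{N^2}.$$
Take the $x_i$ to be all the matrix units, and the $y_i$ to be units joining them in order. This shows that $f\neq0$ on $\operatorname{End}\mathfrak g$. The values of $f$ span an ideal, so they span $\operatorname{End}\mathfrak g$. As $f$ is alternating in $N^2$ variables,
$$\sum_if(x_1,\dots,zx_i,\dots,x_{N^2};y)=N\operatorname{tr}(z)\,f(x;y).\tag{2}$$

Let $C_k\subset R_k$ be spanned by the values of $f$ on arguments from spaces $R_i$ whose indices total $k$. For $\gamma\in\Gamma$ there is $z=\operatorname{ad}u\operatorname{ad}v\in R_\gamma$ with nonzero trace. So (2) gives $C_k\subset C_{k+\gamma}$.

The spaces $K_k=C_{k-1}\mathbb S^\circ\subset L_k$ therefore span $\mathfrak g$ and satisfy $K_k\subset K_{k+\gamma}$. Finitely many $K_k$ with $k\equiv j$ span $\mathfrak g_j$, and every large multiple of $m$ is a sum of elements of $\Gamma$. Hence $K_k=L_k=\mathfrak g_k$ for large $k$.

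Finally, suppose $\mathbb S$ lies in another graded structure, whose automorphism acts on $\mathbb S^\circ$ as the scalar $\eta$. It acts on $L_k$ as $\eta^k$. Since $L_k=L_{k+m}\ne0$ for large $k$, we have $\eta^m=1$. So the automorphism acts on $\mathfrak g_1$ as $\eta$, and that structure contains $\widehat{\mathbb S}$. □

## 3 Counting no spillover perturbations

In this section we consider **(P1)**. First we derive a constraint on commutators that holds in every structure.

### 3.1 Arbitrary structures

Fix a generic $A\in\mathbb S$ and $\Delta=\sum\delta_iP_i\in\mathcal N(A,\mathbb S)$. Put $T=\operatorname{ad}A$ and $D=\operatorname{ad}\Delta$. For $\alpha\in\mathbb C$ let
$$\pi_\alpha X=\sum P_iXP_j,\qquad\text{summed over the }i\ne j\text{ with }\frac{\delta_i-\delta_j}{\lambda_i-\lambda_j}=\alpha,$$
and let $\pi=\sum_\alpha\pi_\alpha$. Write $\mathfrak n_\alpha$ for the range of $\pi_\alpha$, and $\mathfrak l=\ker\pi$ for the block diagonal matrices.

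These projections commute with $T$ and $D$. On $\mathfrak n_\alpha$ the map $T$ is invertible, and $T^{-1}D$ has the single eigenvalue $\alpha$. The space $\mathfrak l+\mathfrak n_\alpha$ is the commutant of $\Delta-\alpha A_s$. In particular it is a Lie algebra containing $A$.

**Proposition 3.1.** *For distinct $\alpha,\beta,\gamma$ and all $i,j\ge1$,*
$$\pi_\gamma\big[\pi_\alpha L_i(\mathbb S),\ \pi_\beta L_j(\mathbb S)\big]\subset T^{i+j-1}\pi\,\mathbb S .$$

**Proof:** Take $F$ as in (1), and let $\Phi=F'(A):\mathbb S\to\mathbb S$. Differentiating $[B,F(B)]=0$ once and twice at $A$ gives, for $X,Y\in\mathbb S$,
$$T\Phi X=DX,\qquad [X,\Phi Y]-[\Phi X,Y]=-TF''(A)(X,Y)\in T\mathbb S.\tag{3}$$
Let $\mathbb S=\bigoplus\mathbb S_\alpha$ be the decomposition into generalized eigenspaces of $\Phi$. By (3), $\pi_\beta\Phi=T^{-1}D\pi_\beta$ on $\mathbb S$. Hence
$$\mathbb S_\alpha\subset\mathfrak l+\mathfrak n_\alpha,\qquad \pi_\alpha\mathbb S=\pi\mathbb S_\alpha\subset\pi\mathbb S.\tag{4}$$

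*Step 1.* We show that
$$[T^i\mathbb S_\alpha,T^j\mathbb S_\beta]\subset T^{i+j+1}\mathbb S\qquad(\alpha\ne\beta,\ i,j\ge0).\tag{5}$$
On $\mathbb S_\alpha\otimes\mathbb S_\beta$ define $b_{ij}(X\otimes Y)=[T^iX,T^jY]$. The operator $\Psi=1\otimes\Phi-\Phi\otimes1$ is invertible there, and $b_{00}\Psi$ has range in $T\mathbb S$ by (3). This proves (5) for $i=j=0$.

Since $T$ and $D$ are commuting derivations and $D=T\Phi$ on $\mathbb S$,
$$Tb_{ij}=b_{i+1,j}+b_{i,j+1},\qquad Db_{ij}-Tb_{ij}(\Phi\otimes1)=b_{i,j+1}\Psi .$$
Both $T$ and $D$ map $T^k\mathbb S$ into $T^{k+1}\mathbb S$. So (5) for $b_{ij}$ implies it for $b_{i,j+1}$, and then for $b_{i+1,j}$.

*Step 2.* Put $N_k=T^{k-1}\mathbb S$ and $L_k^\alpha=L_k(\mathbb S_\alpha+\mathbb CA)$. Then $T^{k-1}\mathbb S_\alpha\subset L^\alpha_k\subset\mathfrak l+\mathfrak n_\alpha$. Together with (5) this gives
$$[L_1^\alpha,N_k]\subset L_{k+1}^\alpha+N_{k+1}.\tag{6}$$
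By the Jacobi identity, a sequence of spaces with $[L^\alpha_1,V_k]\subset V_{k+1}$ for all $k$ satisfies $[L_i^\alpha,V_k]\subset V_{i+k}$. We apply this twice.

First take $V_k=L_k^\alpha+N_k$, which is allowed by (6). As $V_1=\mathbb S$, we get
$$[\mathbb S,L_i^\alpha]\subset L_{i+1}^\alpha+N_{i+1}.\tag{7}$$
Since $N_k\subset\sum_\alpha L_k^\alpha$, induction yields $L_k(\mathbb S)=\sum_\alpha L_k^\alpha$. Consequently $\pi_\alpha L_k(\mathbb S)=\pi_\alpha L_k^\alpha$.

Next take $V_k=L_k^\alpha+L_k^\beta+N_k$, which is allowed by (6) and by (7) for $\beta$. We get
$$[L_i^\alpha,L_j^\beta]\subset L_{i+j}^\alpha+L_{i+j}^\beta+N_{i+j}.\tag{8}$$

*Step 3.* Let $x\in L_i^\alpha$ and $y\in L_j^\beta$. Then $[x,y]-[\pi_\alpha x,\pi_\beta y]$ lies in $\mathfrak l+\mathfrak n_\alpha+\mathfrak n_\beta$, which $\pi_\gamma$ annihilates. By (8) and (4),
$$\pi_\gamma[\pi_\alpha x,\pi_\beta y]=\pi_\gamma[x,y]\in\pi_\gamma N_{i+j}\subset T^{i+j-1}\pi\mathbb S.\qquad\square$$

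### 3.2 Primitive structures

We can now prove the main result.

**Theorem 3.2.** *Let $\mathbb S$ be primitive and let $A\in\mathbb S$ be generic. Let $\ell$ be the rank of $\widehat{\mathbb S}$, and let $c=\dim\widehat{\mathbb S}-\dim\mathbb S$. Put $\varepsilon=1$ if $I\in\mathbb S$, and $\varepsilon=0$ otherwise.*

*(a) Suppose $\mathcal N(A,\mathbb S)$ contains a non-affine perturbation. Then $\mathcal N(A,\widehat{\mathbb S})$ is a Cartan subspace of $\widehat{\mathbb S}$, and for every $J$,*
$$\dim\mathcal N_J(A,\mathbb S)=\max\{0,\ \dim\mathcal N_J(A,\widehat{\mathbb S})-c\}.\tag{9}$$

*(b) If $\ell-c>\varepsilon$, then $\dim\mathcal N(A,\mathbb S)=\ell-c$. In particular, (a) applies whenever $\ell-c\ge\varepsilon+2$. If $\ell-c\le\varepsilon$, then every element of $\mathcal N(A,\mathbb S)$ is affine.*

**Proof:** For (a), use the notation of Section 3.1 with $\Delta$ non-affine.

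*Step 1: $\pi\mathbb S=\pi\widehat{\mathbb S}$.* The matrices $A_s$ and $\Delta-\gamma A_s$ are diagonalizable and lie in $\widehat{\mathbb S}$. For any such matrix $Z$, the projection onto $\ker\operatorname{ad}Z$ along the range is a polynomial in $(\operatorname{ad}Z)^m$, so it preserves each $\mathfrak g_j$. As $\pi_\gamma$ is a difference of two of these projections, it too preserves each $\mathfrak g_j$.

Since $\Delta$ is not affine, $Z=\Delta-\gamma A_s$ is never scalar. Lemma 2.5(a) applies, with $\mathfrak q=\sum_{\alpha\ne\gamma}\pi_\alpha\mathfrak g$. Now $\pi_\gamma$ annihilates $\mathfrak q$ and each $[\mathfrak n_\alpha,\mathfrak n_\alpha]$ with $\alpha\neq\gamma$. Hence
$$\pi_\gamma\mathfrak g_1=\sum_{i\in\mathbb Z/m}\ \sum_{\alpha,\beta}\pi_\gamma[\pi_\alpha\mathfrak g_i,\pi_\beta\mathfrak g_{1-i}],$$
where $\alpha,\beta,\gamma$ are distinct.

Choose a large $k\equiv1\pmod m$. By Lemma 2.6, each pair $(\mathfrak g_i,\mathfrak g_{1-i})$ equals $(L_a(\mathbb S),L_b(\mathbb S))$ for some $a,b$ with $a+b=k$. Proposition 3.1 now gives $\pi\mathfrak g_1\subset T^{k-1}\pi\mathbb S$. So $\dim\pi\mathfrak g_1\le\dim\pi\mathbb S$. Since $\pi\mathbb S\subset\pi\widehat{\mathbb S}=\pi\mathfrak g_1$, the claim follows.

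*Step 2: moving the projectors.* For $g\in G_0$ consider the linear map
$$\mathbb S\to\pi\widehat{\mathbb S},\qquad X\mapsto\pi(g^{-1}Xg).$$
It is onto at $g=I$ by Step 1, so its kernel varies holomorphically near $I$. Thus there is a holomorphic $B(g)\in\mathbb S$ with $B(I)=A$ and $g^{-1}B(g)g\in\mathfrak l$.

This block diagonal matrix is close to $A$ and has at most $r$ distinct eigenvalues. So it has exactly one eigenvalue on each block. Hence $P_i(B(g))=gP_ig^{-1}$.

*Step 3: the count.* Put $\mathfrak b=\mathcal N_J(A,\widehat{\mathbb S})$. Suppose $\mathcal N_J(A,\mathbb S)=\mathbb S\cap\mathfrak b$ contains a non-scalar matrix, and extend it to a map $F$ as in (1). By Step 2, $Z(g)=g^{-1}F(B(g))g$ lies in $\mathfrak b$. Lemma 2.5(b) gives
$$\mathbb S+\mathcal N_J(A,\widehat{\mathbb S})=\widehat{\mathbb S},\tag{10}$$
which implies (9). This covers $J=\emptyset$.

If $J\ne\emptyset$, every nonzero matrix of $\mathfrak b$ is non-scalar. The remaining case is therefore $\mathbb S\cap\mathfrak b=0$. Then $\dim\mathfrak b\le c$, and (9) holds again.

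*Step 4: the Cartan subspace.* Let $\mathfrak c$ be a Cartan subspace containing $\mathcal N(A,\widehat{\mathbb S})$, and hence $A_s$. By (10) with $J=\emptyset$, it suffices to show that $\mathbb S\cap\mathfrak c\subset\mathcal E(A)$.

A matrix $X\in\mathbb S\cap\mathfrak c$ is diagonalizable and commutes with each $P_i$. For small $t$, the matrix $A+tX$ has a single eigenvalue on the range of $P_i$. This is a polynomial condition in $t$, so it holds for all $t$. Dividing by $t$ and letting $t\to\infty$ shows that it holds for $X$. Hence $X\in\mathcal E(A)$, and (a) is proved.

For (b), note that a non-affine perturbation gives $\ell-c=\dim\mathcal N(A,\mathbb S)>\varepsilon$ by (a). This proves the last assertion.

Now let $\ell-c>\varepsilon$. Take a Cartan subspace $\mathfrak c$, and let $\mathfrak b$ run over the finitely many hyperplanes of $\mathfrak c$ on which two of its joint eigenvalues agree. After conjugating $\mathfrak c$ by an element of $G_0$, we may assume that each $\dim(\mathbb S\cap g\mathfrak bg^{-1})$ is constant for $g$ near $I$.

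Suppose $\mathbb S\cap\mathfrak c\subset\mathfrak b$ for some $\mathfrak b$. Then $\dim(\mathbb S\cap\mathfrak b)\ge\ell-c>\varepsilon$, so $\mathbb S\cap\mathfrak b$ contains a non-scalar $Z$. By constancy of rank, $Z$ extends to a map $Z(g)$ as in Lemma 2.5(b). Thus $\mathbb S+\mathfrak b=\widehat{\mathbb S}$ and $\dim(\mathbb S\cap\mathfrak b)=\ell-1-c$, a contradiction.

Hence $\mathbb S\cap\mathfrak c$ contains a matrix outside all these hyperplanes. That matrix has the largest number of distinct eigenvalues in $\widehat{\mathbb S}$, and therefore so does $A$. Proposition 2.4 gives $\dim\mathcal N(A,\mathbb S)\ge\ell-c$. If a non-affine perturbation exists, equality holds by (a). Otherwise $\dim\mathcal N(A,\mathbb S)\le\varepsilon+1\le\ell-c$. □

**Remark 3.3.** Every structure is similar to a block triangular one with irreducible diagonal blocks. Up to scalars, each block consists of Kronecker sums whose terms range over primitive structures $\rho_j\mathbb S$, with $\rho_j$ linear.

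If $\Delta\in\mathcal N(A,\mathbb S)$, then $\rho_j\Delta$ commutes with the commutant of $(\rho_jA)_s$. Hence $\rho_j\Delta\in\mathcal N(\rho_jA,\rho_j\mathbb S)$. For almost all $A$, every $\rho_jA$ is generic. So in any structure, $\Delta$ acts affinely on each constituent that does not satisfy $c<\ell-\varepsilon$.

## 4 Classifying the assignable structures

In this section we consider **(P2)**, and we identify the structures that admit perturbations of small rank.

### 4.1 Primitive case

**Theorem 4.1.** *Let $\mathbb S$ be primitive, and suppose a generic $A\in\mathbb S$ has a non-affine perturbation $\Delta\in\mathcal N(A,\mathbb S)$. Then $\mathbb S$ is fully assignable if and only if $\mathbb S=\widehat{\mathbb S}$.*

**Proof:** Sufficiency is Proposition 2.4. Conversely, let $\mathbb S$ be fully assignable and let $\xi\in\mathfrak g_0$. By (10), $[\xi,A]=X+Z$ with $X\in\mathbb S$ and $Z\in\mathcal E(A)$. Applying $1-E_A$ gives $[\xi,A]=X-E_AX$, which lies in $\mathbb S$ by Lemma 2.1.

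By (1), the hypothesis also holds at all matrices of $\mathbb S$ near $A$. Hence $[\mathfrak g_0,\mathbb S]\subset\mathbb S$, and $\mathbb S$ is invariant under $G_0$. Lemma 2.5(b), with $Z(g)=\Delta$ and $\mathfrak b=\mathbb C\Delta$, gives $\mathfrak g_1\subset\mathbb S$. □

The next theorem is a converse to the structured Rado theorem of [6]. Bounds of the kind used in its proof are known for irreducible Lie algebras and groups [19, 8]. We include a short argument.

**Theorem 4.2.** *Let $\mathbb S$ be primitive, and suppose a generic $A\in\mathbb S$ has a non-affine $\Delta\in\mathcal N(A,\mathbb S)$ of rank $p$. Then $\Delta$ moves at least $c+1$ distinct eigenvalues, so $c<p$.*

*If $n\ge2(p+4)^2$, there are an invertible $M$ and a root of unity $\zeta$ such that $\mathfrak g_1$ is the space of all traceless $X$ satisfying one of the following:*

1. *$MX=\zeta XM$;*
2. *$X^TM=-\zeta MX$;*
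3. *$X^TH=-HX$ and $MX=\zeta XM$, where $H=\pm H^T$ is invertible and $M^THM=H$.*

**Proof:** For the first assertion, apply (9) to the set $J$ of eigenvalues that $\Delta$ fixes.

Write $\Delta=bI+h$, with $h\ne0$ in a Cartan subalgebra of $\mathfrak g$. Counted with multiplicity, exactly $p$ weights $\mu$ of $\mathbb C^n$ have $b+\mu(h)\ne0$. Let $\alpha$ be a root with $\alpha(h)\ne0$. If $(\mu,\alpha)>0$, then $\mu$ or its reflection in $\alpha$ is among these $p$ weights. So at most $p$ weights have $(\mu,\alpha)>0$. Every Weyl group orbit of roots contains such an $\alpha$, so this bound holds for all roots.

It follows that each root vector has rank at most $2p$. If $\mathfrak g$ has rank $k$, the common kernel of its $k$ simple root vectors is a line. Thus $n\le2pk+1$. The hypothesis forces $k\ge p+9$, so $\mathfrak g$ is of classical type.

Write weights in the standard $N\ge k$ coordinates. At most $p$ weights have $\mu_1>\mu_2$. Suppose two unequal coordinates of a weight could be deleted to leave a non-constant list. Permuting coordinates would then give at least $N-2>p$ weights with $\mu_1>\mu_2$. Hence all coordinates of any weight are equal, with at most one exception. In types $B$, $C$ and $D$, changing two signs shows that the common value is zero.

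Up to duality, the highest weight is therefore $(a,0,\dots,0)$. If $a\ge2$, then $(a-1,1,0,\dots,0)$ is a weight, which has just been excluded. So $\mathfrak g$ is $\mathfrak{sl}_n$, $\mathfrak{so}_n$ or $\mathfrak{sp}_n$.

The automorphisms of $\mathfrak{sl}_n$ are $X\mapsto MXM^{-1}$ and $X\mapsto-M^{-1}X^TM$. For $n>8$, those of $\mathfrak{so}_n$ and $\mathfrak{sp}_n$ are similarities by isometries. Their eigenspaces are the three families. □

### 4.2 Hermitian case

A structure closed under conjugate transposition has the form $\mathbb S=\mathbb H+i\mathbb H$, where $\mathbb H$ is a real space of Hermitian matrices. We use the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ on $\mathbb H$. A *Lie triple system* is a space closed under the product $[[X,Y],Z]$. We recall the following result.

**Theorem 4.3 (Simons [16]; see also [12]).** *Let $K$ be a compact connected group of orthogonal maps that acts irreducibly, and is not transitive on the unit sphere. Then every algebraic curvature tensor with values in the Lie algebra of $K$ is invariant under $K$.*

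**Theorem 4.4.** *The structure $\mathbb H+i\mathbb H$ is fully assignable if and only if $\mathbb H$ is a direct sum of pairwise commuting subspaces, each of one of the following types.*

*(i) A space in which all matrices of norm one have the same eigenvalues.*

*(ii) A space $\{\sum_jt_j\phi_j(X):X\in\mathbb T\}$. Here $t_j>0$, and $\mathbb T$ is a real Lie triple system of Hermitian matrices. The $\phi_j$ are linear maps into the Hermitian matrices that preserve the triple product, and $[\phi_j\mathbb T,\phi_k\mathbb T]=0$ for $j\ne k$.*

**Proof:** For Hermitian $A$, let $\Pi_AX=\sum P_iXP_i$ be the orthogonal projection onto the commutant of $A$. It equals $f((\operatorname{ad}A)^2)$ for any real polynomial $f$ with $f(0)=1$ that vanishes at the nonzero eigenvalues of $(\operatorname{ad}A)^2$. In particular, $\Pi_{A+A'}X=\Pi_AX$ if the Hermitian matrix $A'$ commutes with $A$ and $X$.

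If $A\in\mathbb H$ is generic and $X\in\mathbb H$, then $P_iXP_i$ is a multiple of $P_i$, since otherwise $\lambda_i$ would split in $A+tX$. So $\Pi_A=E_A$ on $\mathbb H$. By Lemma 2.1, full assignability is equivalent to
$$\Pi_A\mathbb H\subset\mathbb H\quad\text{for almost all }A\in\mathbb H.\tag{11}$$

*Sufficiency.* A space of type (i) has $\nu=d=1$, so it satisfies (11). In type (ii), let $A=\sum t_j\phi_j(A_0)$. The polynomial formula gives $\Pi_{A_0}\mathbb T\subset\mathbb T$ and $\Pi_A\phi_j(X)=\phi_j(\Pi_{A_0}X)$, so (11) holds. Finally, (11) passes to commuting direct sums.

*Necessity.* Let $Q$ be the orthogonal projection onto $\mathbb H$. For skew-Hermitian $\xi$ define $K_\xi X=Q[\xi,X]$ on $\mathbb H$. Then
$$\langle K_\xi X,Y\rangle=\operatorname{tr}(\xi[X,Y]),$$
so $K_\xi$ is skew-symmetric. Split $\mathbb H$ orthogonally into minimal subspaces invariant under all $K_\xi$. By the last formula, different summands commute.

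Let $X$ lie in one summand, and let $A_1$ be the component of $A$ in it. Then $\Pi_AX=\Pi_{A_1}X$, and this matrix is orthogonal to the other summands. So each summand inherits (11).

A line is of type (ii). We may thus assume that $\mathbb H$ is minimal, has dimension at least two, and is not of type (i). Then $d(\mathbb S)\ge2$, since otherwise each $\operatorname{tr}A^k$ would have zero derivative along the unit sphere.

The complex Lie algebra generated by $\mathbb H$ is closed under $*$. It is therefore the sum of its center and of simple ideals $\mathfrak g^1,\dots,\mathfrak g^q$, each closed under $*$. Let $\rho_0,\dots,\rho_q$ be the projections onto these summands. They satisfy $\rho_j\Pi_A=\Pi_{\rho_jA}\rho_j$.

By (11), $\Pi_A$ commutes with $Q$, so $\Pi_AK_\xi A=0$. It follows that
$$\operatorname{tr}(A^kK_\xi A)=0,\qquad \rho_0K_\xi A=0,\qquad\langle\rho_jK_\xi A,\rho_jA\rangle=0 .$$
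By continuity these identities hold for all $A\in\mathbb H$. The ranges of the $K_\xi$ span $\mathbb H$ by minimality, so $\rho_0\mathbb H=0$.

Let $K$ be the closure of the group generated by the maps $e^{K_\xi}$. It is compact, connected and irreducible. It preserves spectra, so it is not transitive on the unit sphere. It also preserves each form $\|\rho_jX\|^2$. Hence $\|\rho_jX\|^2=\kappa_j\|X\|^2$ with $\kappa_j>0$ for $j\ge1$.

In particular $\rho_j$ is injective on $\mathbb H$. So $\rho_j\mathbb H$ satisfies (11), with $\dim\Pi_{\rho_jA}\rho_j\mathbb H\ge2$ for almost all $A$. Restrict to a nontrivial irreducible $\mathfrak g^j$-submodule of $\mathbb C^n$. There $\rho_j\mathbb S$ is primitive, traceless and fully assignable, with $\nu\ge2$. By Theorem 4.1 it equals $\mathfrak g^j_1$. The Killing form is nonzero on $\rho_j\mathbb H$, so $m$ divides $2$ in Lemma 2.6. Hence $\rho_j\mathbb H$ is a Lie triple system.

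Define on $\mathbb H$
$$R_j(X,Y)Z=\rho_j^{-1}\big[[\rho_jX,\rho_jY],\rho_jZ\big].$$
Then $R_j(X,Y)=\kappa_j^{-1}K_\xi$ with $\xi=[\rho_jX,\rho_jY]$, and
$$\langle R_j(X,Y)Z,W\rangle=\kappa_j^{-1}\operatorname{tr}\big([\rho_jX,\rho_jY][\rho_jZ,\rho_jW]\big).$$
So $R_j$ is an algebraic curvature tensor with values in the Lie algebra of $K$. Its scalar curvature is nonzero, with a sign independent of $j$.

Choose $t_j>0$ so that $R_j-t_j^2R_1$ has scalar curvature zero. By Theorem 4.3 this tensor is $K$-invariant, and so it is the curvature tensor of a symmetric space. Its Ricci tensor vanishes by irreducibility. A Ricci-flat symmetric space is flat, so $R_j=t_j^2R_1$.

Thus $\phi_j=t_j^{-1}\rho_j\rho_1^{-1}$ preserves the triple product of $\mathbb T=\rho_1\mathbb H$. Every $X\in\mathbb H$ equals $\sum_jt_j\phi_j(\rho_1X)$, so $\mathbb H$ is of type (ii). □

## 5 Examples

**Example 5.1 (zero patterns).** Take a connected graph on $n\ge3$ vertices in which $c$ pairs of vertices are not adjacent. Let $\mathbb S$ be the space of symmetric matrices with zeros in these positions. Commutators with diagonal matrices produce both matrix units of each edge, so $\mathfrak g=\mathfrak{sl}_n$.

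The Killing form is nonzero on $\mathbb S^\circ$, and the automorphism $X\mapsto-X^T$ acts there as $-1$. So $m=2$, the space $\widehat{\mathbb S}$ consists of all symmetric matrices, and $\ell=n$. For a generic real or complex $A\in\mathbb S$, Theorem 3.2 gives the following.

- If $c\ge n-2$, the only structured perturbations that keep the eigenvectors are $aA+bI$.
- If $c\le n-3$, then $\dim\mathcal N_J=\max\{0,n-|J|-c\}$. The new values of any $n-c$ eigenvalues can be prescribed, and they determine the perturbation.

In the second case, assigning $p\le n-c$ eigenvalues freely requires releasing $c$ others, and any $c$ of them will do. Genericity is needed: a diagonal $A$ admits every diagonal perturbation.

**Example 5.2 (beyond scalar products).** Let $\zeta=e^{2\pi i/3}$, and let $\mathbb S$ consist of the matrices
$$\begin{bmatrix}0&X&0\\0&0&Y\\Z&0&0\end{bmatrix},\qquad X,Y,Z\in\mathbb C^{k\times k}.$$
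This structure belongs to family 1 of Theorem 4.2, with $m=3$ and $\ell=k$. Its eigenvalues occur in triples $\lambda,\zeta\lambda,\zeta^2\lambda$. For generic $A$, the perturbation
$$\Delta=(\mu-\lambda)\big(P_\lambda+\zeta P_{\zeta\lambda}+\zeta^2P_{\zeta^2\lambda}\big)$$
lies in $\mathbb S$, has rank at most three, and moves one triple without spillover.

**Example 5.3 (the order $p^2$ is needed).** The second additive compounds of $N\times N$ matrices, $N\ge5$, form a graded structure with $m=1$ and $n=N(N-1)/2$. It is in none of the three families of Theorem 4.2. Changing one eigenvalue of the underlying matrix gives a non-affine no spillover perturbation of rank $p=N-1$. So the quadratic growth of the bound on $n$ cannot be lowered.

**Conclusion.** For generic matrices in a primitive linear structure, non-affine eigenvalue modifications that keep the Jordan chains occur only in subspaces of small codimension in a graded structure. Their number is then given exactly by (9). The Lie and Jordan algebras of bilinear forms are instances of the periods one and two. For structures closed under conjugate transposition, full assignability is characterized without assuming primitivity.
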